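# Near-Optimal Algorithms for Empirical Group Distributionally Robust Optimization with Nonconvex Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to logarithmic factors, the high-accuracy oracle complexity of empirical Group Distributionally Robust Optimization (GDRO) in the setting of Yu, Cai, Jiang and Zhang (2024). There are $m$ groups and $N=m\bar n$ smooth losses, only the group averages are convex, and the norm is arbitrary. Their algorithm has complexity $O(m\sqrt{\bar n\ln m}/\varepsilon)$. Under the same assumptions, we reach duality gap $\varepsilon$ with
$$\tilde O\big(N+m\bar n^{5/6}\varepsilon^{-1/3}+N^{3/4}\varepsilon^{-1/2}\big)$$
queries and $\tilde O(m/\varepsilon)$ further vector operations. We prove a matching lower bound for all randomized algorithms, valid once $\varepsilon$ is below $\bar n^{-1/2}$ by a polylogarithmic factor. For groups of equal size, the optimal complexity has $\min\{N^{3/4},\sqrt m\,\bar n\}$ in place of $N^{3/4}$, so it changes form at $m=\bar n$. The algorithm rests on a thresholded multilevel estimator whose variance is controlled by convexity of the groups alone. It also improves their rate for empirical Minimax Excess Risk Optimization (MERO).

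## 1 Introduction

Empirical GDRO asks for a model whose worst average loss over $m$ groups is small:
$$\min_{w\in\mathcal W}\max_{q\in\Delta_m}\Big\{F(w,q):=\sum_{i=1}^m q_iR_i(w)\Big\},\qquad R_i:=\frac1{n_i}\sum_{j=1}^{n_i}\ell_{ij}.\tag{1}$$
Here $\Delta_m$ is the probability simplex and $N=\sum_in_i=m\bar n$. Let the losses be $L$-smooth and $G$-Lipschitz, let $D$ be the Bregman radius of $\mathcal W$, and put
$$\alpha=GD/\varepsilon,\qquad\beta=LD^2/\varepsilon .$$

Yu et al. (2024) solve (1) by a variance-reduced mirror prox method, ALEG. With constants restored, it needs $O(N+m\sqrt{\bar n}(\beta+\alpha\sqrt{\ln m}))$ queries and operations. Their theorem allows nonconvex losses, holds in every Bregman setup, and bounds the duality gap.

We keep all three features and identify the optimal rate. Define
$$Q_{\rm I}=N+m\bar n^{5/6}\beta^{1/3}+N^{3/4}\beta^{1/2},\qquad Q_{\rm II}=N+m\bar n^{5/6}\beta^{1/3}+\sqrt m\,\bar n\,\beta^{1/2}.$$
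Our **T**hresholded-**R**emainder algorithm for **E**mpirical **G**DRO (TREG) uses $\tilde O(Q_{\rm I})$ queries, so $G$ enters the query count only through logarithms. Its total computation is $\tilde O(Q_{\rm I}+m(\alpha+\beta))$. For groups of equal size, a second sampling option replaces $Q_{\rm I}$ by $Q_{\rm II}$.

Conversely, we show that $\tilde\Omega(Q_{\rm I})$ queries are necessary for general group sizes, and $\tilde\Omega(\min\{Q_{\rm I},Q_{\rm II}\})$ for equal sizes. Finally, we apply TREG to empirical MERO.

## 2 Related Work

### 2.1 Group Distributionally Robust Optimization

Stochastic mirror descent (SMD) solves (1) with $O(m\ln m/\varepsilon^2)$ samples (Nemirovski et al., 2009). Methods using full gradients need $O(\varepsilon^{-1/2})$ passes over the data (Nesterov, 2018, Section 2.3; Lan and Zhang, 2022).

Ball oracle acceleration (Carmon et al., 2020) was applied to the maximum of convex functions by Carmon et al. (2021). They also proved the lower bound $\Omega(m\beta^{1/3}+\sqrt{m\beta})$ for singleton groups. Carmon et al. (2024) gave a non-Euclidean version with $\tilde O(m\beta^{1/3}+\alpha^2)$ queries for singleton groups. Our outer loop adapts their scheme, including its momentum damping and its use of linearizations inside a ball.

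### 2.2 Empirical GDRO and Empirical MERO

Besides Yu et al. (2024), the closest work is Carmon and Hausler (2022). They combine Euclidean ball oracles with multilevel Monte Carlo for convex losses. Gharehmohammadlou and Boob (2026) study the related problem of finite-sum constraints with convex components, with rates of order $1/\varepsilon$ or higher in the absence of strong convexity. MERO is due to Agarwal and Zhang (2022), and Yu et al. solve its empirical form at cost $\tilde O(m\sqrt{\bar n}/\varepsilon)$.

### 2.3 Convex Sums of Nonconvex Functions

For one group in Euclidean space, Allen-Zhu (2018) obtains the rate $n+n^{3/4}\sqrt\beta$. Zhou and Gu (2019) prove a matching bound under mean-square smoothness.

Peng et al. (2026) obtain lower bounds for nonconvex problems under individual smoothness by spreading a weak signal over all components. Our hard instance uses this principle, together with the randomly assigned links of Carmon et al. (2021). It places them on a branching tree while keeping every group risk convex.

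### 2.4 Complexity Comparisons

**Table 1.** Queries for empirical GDRO with $G,L,D=\Theta(1)$, omitting logarithms.

| Algorithm | Queries | Remarks |
|---|---|---|
| SMD | $m\varepsilon^{-2}$ | any norm |
| Full-gradient methods | $N\varepsilon^{-1/2}$ | |
| Carmon and Hausler (2022) | $N\varepsilon^{-2/3}+N^{3/4}\varepsilon^{-1}$ | Euclidean, convex losses |
| Carmon et al. (2024), run on the $R_i$ | $N\varepsilon^{-1/3}+\bar n\varepsilon^{-2}$ | Euclidean or simplex, equal sizes |
| ALEG | $N+m\sqrt{\bar n}\,\varepsilon^{-1}$ | any norm |
| **TREG, Option I** | $N+m\bar n^{5/6}\varepsilon^{-1/3}+N^{3/4}\varepsilon^{-1/2}$ | any norm |
| **TREG, Option II** | $N+m\bar n^{5/6}\varepsilon^{-1/3}+\sqrt m\,\bar n\,\varepsilon^{-1/2}$ | any norm, equal sizes |

With $x=\beta/\sqrt{\bar n}$ we have $Q_{\rm I}=N(1+x^{1/3}+m^{-1/4}x^{1/2})$, whereas the bound for ALEG is at least $N(1+x)+m\sqrt{\bar n}\,\alpha$. Up to logarithms, TREG is therefore never worse than ALEG, in queries or in total computation. In total computation it lowers the coefficient of $1/\varepsilon$ by a factor $\sqrt{\bar n}$. The resulting coefficient $m$ is also at most the $N^{3/4}$ of Carmon and Hausler when $m\le\bar n^3$. SMD remains preferable when $\varepsilon\gg\bar n^{-1/2}$, where it does not read all the data.

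## 3 Preliminaries

### 3.1 Notations

Let $\mathcal E$ be a finite-dimensional space with norm $\|\cdot\|$ and dual norm $\|\cdot\|_*$. The symbol $\tilde O$ hides powers of $\lambda=\ln(2+N+\alpha+\beta)$. Squares and minima of vectors in $\mathbb R^m$ are taken coordinatewise. Write
$$H(q)=-\sum_iq_i\ln q_i,\qquad S_\tau(s)=\tau\ln\sum_ie^{s_i/\tau},\qquad \mathsf{He}(q,q')=\sum_i\big(\sqrt{q_i}-\sqrt{q_i'}\big)^2 .$$
We use the standard relation
$$S_\tau(s)-\langle q,s\rangle-\tau H(q)=\tau\,\mathrm{KL}(q\,\|\,\nabla S_\tau(s))\ge\tau\,\mathsf{He}(q,\nabla S_\tau(s)).\tag{2}$$

### 3.2 Definitions and Assumptions

The following assumptions are those of Yu et al. (2024).

**Assumption 3.1.** The set $\mathcal W\subset\mathcal E$ is compact and convex. The function $\psi:\mathcal W\to[0,D^2]$ is continuous and 1-strongly convex, with minimum $0$.

**Assumption 3.2.** On $\mathcal W$, each $\nabla\ell_{ij}$ is $L$-Lipschitz and has dual norm at most $G$.

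**Assumption 3.3.** Each $R_i$ is convex on $\mathcal W$.

A *query* returns $\ell_{ij}(w)$ and $\nabla\ell_{ij}(w)$ for chosen $i$, $j$ and $w\in\mathcal W$. The duality gap is $\mathrm{gap}(w,q)=\max_iR_i(w)-\min_{u\in\mathcal W}F(u,q)$.

### 3.3 Bregman Setups

We access the domain through values of $\psi$ and the prox map $y\mapsto\arg\min_{\mathcal W}\{\langle y,\cdot\rangle+\psi\}$. An *operation* is one such access, a query, an elementary vector operation, a scalar operation or a random draw.

## 4 Algorithm for Empirical GDRO

An accelerated outer loop reduces (1) to problems on small Bregman balls. Two techniques solve each of these with $\tilde O(N)$ queries.

**Thresholded Remainders.** On our balls, the linearization error of a loss can be about $\sqrt{\bar n}$ times the softmax temperature, and it can have either sign. The error of a group risk is nonnegative. We estimate the latter by combining multilevel Monte Carlo (Blanchet and Glynn, 2015) with soft thresholding (Donoho and Johnstone, 1994). The second moment of the estimate then shrinks with the group's error, however large the errors of its losses are.

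**Best-Response Snapshots.** We linearize at an accurate best response to the current dual point. The weighted linearization errors are then bounded by a duality gap, which makes the gap contract.

### 4.1 Our Algorithm

Set $\kappa=\sqrt N$ for Option I and $\kappa=m$ for Option II. Let
$$K=\big\lceil(\beta/\sqrt{\bar n})^{1/3}+(\beta/\kappa)^{1/2}\big\rceil,\qquad\rho=D^2/K,\qquad\nu=\frac{\varepsilon}{2\ln(2m)} .$$
As in Nesterov (2005), we smooth the maximum to $f=S_\nu(R_1,\dots,R_m)$ and accumulate affine lower bounds of $f$:
$$\mathcal T_{w,q}(u)=F(w,q)+\langle\nabla_wF(w,q),u-w\rangle+\nu H(q).$$

> **Algorithm 1 (TREG).**
> 1. Set $w=\arg\min\psi$, $q=\nabla S_\nu(R(w))$, $A=A_0=D/G$ and $M=\psi+A_0\mathcal T_{w,q}$.
> 2. While $\varepsilon A<D^2(3+4\ln(A/A_0))$:
>    - Put $a=A/K$ and $\Phi(v)=(Kw+v)/(K+1)$.
>    - Obtain $(\bar v,\bar q,\tilde v,\theta)$ from Algorithm 2.
>    - Update $M\leftarrow M+\theta a\,\mathcal T_{\Phi(\tilde v),\bar q}$, then $(w,q)\leftarrow\dfrac{A(w,q)+\theta a(\bar v,\bar q)}{A+\theta a}$, then $A\leftarrow A+\theta a$.
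> 3. Return $(w,q)$.

**The local problem.** Fix an outer iteration. Let $V=M-\min_{\mathcal W}M$, with minimizer $v_0$, and let $\mathcal V=\{v\in\mathcal W:V(v)\le\rho\}$. This ball has diameter at most $\sqrt{8\rho}$. Put
$$h_{ij}=(A+a)\,\ell_{ij}\circ\Phi,\quad h_i=(A+a)R_i\circ\Phi,\quad\Lambda=\frac{aL}{K+1},\quad\Gamma=aG,\quad\tau=(A+a)\nu,\quad\sigma=4\Lambda\rho .$$
Each $h_{ij}$ is $\Lambda$-smooth, with gradient bounded by $\Gamma$. For $u,v\in\mathcal V$, the *remainder*
$$B_i(u,v)=h_i(u)-h_i(v)-\langle\nabla h_i(v),u-v\rangle$$
lies in $[0,\sigma]$. Its analogue $B_{ij}$ for $h_{ij}$ lies in $[-\sigma,\sigma]$. With $h=(h_i)_i$ and $B=(B_i)_i$, define
$$\mathcal L(v,q)=\langle q,h(v)\rangle+\tau H(q)+V(v),\qquad P(v)=\max_q\mathcal L(v,q),\qquad d(q)=\min_{v\in\mathcal V}\mathcal L(v,q).$$
The local parameters are
$$\gamma=\frac{2^{-20}}{\ln(e+m\tau/\rho)},\qquad\delta=\frac{\gamma}{3+\Lambda^2+2(\tau/\rho)\ln m},\qquad J=1+\lceil\log_2\max\{1,\sigma/\tau\}\rceil,$$
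$$\eta=\min\Big\{\frac1{4(1+\Lambda)},\frac{\sqrt\tau}{4\Gamma},\frac{\tau}{6\Gamma\sqrt\rho},\frac{\gamma}{J4^J}\Big\},\qquad T=\Big\lceil\frac{\ln(1/\delta)}\eta\Big\rceil,\qquad p=\frac{\eta J}\gamma,\qquad\zeta=\eta\delta\rho .$$

To stay in the ball, the routine $\mathrm{Step}(y)$ returns $\theta\in(0,1]$ and $v=\arg\min_{\mathcal W}\{\theta\langle y,\cdot\rangle+V\}$ such that
$$V(v)\le\rho,\qquad(1/\theta-1)(\rho-V(v))\le\zeta.\tag{3}$$
Lemma A.1 implements it with ordinary prox maps.

**Certificates.** A *state* is a triple $(\bar v,\bar q,\tilde v)\in\mathcal V\times\Delta_m\times\mathcal V$. Let $\tilde h=h-B(\cdot,\tilde v)$ be the linearization at $\tilde v$, and let $\mathfrak a=\langle\bar q,\tilde h\rangle+\tau H(\bar q)$. With $(\theta,u_0)=\mathrm{Step}(\nabla\mathfrak a)$, define
$$\mathrm{LB}=\min_{\mathcal W}\{\mathfrak a+V/\theta\}-(1/\theta-1)\rho,\qquad\Delta=P(\bar v)-\mathrm{LB}.\tag{4}$$
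The minimum is attained at $u_0$, so two passes over the data compute $\Delta$. By (3),
$$\min_{\mathcal V}(\mathfrak a+V)-\zeta\le\mathrm{LB}\le\min_{\mathcal V}(\mathfrak a+V)\le d(\bar q).\tag{5}$$

**Gradient estimator.** At $(v,q)$ we use the variance reduction of Johnson and Zhang (2013) with snapshot $\bar v$:
$$g=\sum_iq_i\nabla h_i(\bar v)+\frac1b\sum_{l=1}^{\lceil b\rceil}\chi_l\,\mathsf g_l.\tag{6}$$
The $\chi_l$ are independent Bernoulli variables with mean $b/\lceil b\rceil$. Each $\mathsf g_l$ is an independent sample, evaluated only if $\chi_l=1$. To form it, draw $i\sim q$ and proceed as follows.

- *Option I:* draw $j$ uniformly and take $\nabla h_{ij}(v)-\nabla h_{ij}(\bar v)$. Here $b=8\eta(1+\Lambda^2)/\gamma$.
- *Option II:* take $\nabla h_i(v)-\nabla h_i(\bar v)$. Here $b=8\eta(1+\Lambda)/\gamma$.

**Remainder estimator.** To estimate $r=B_i(v,\tilde v)$, let $\hat r_0=r$, which needs a pass over group $i$, and let $\hat r_J=0$. For $0<l<J$ let
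$$\hat r_l=(Y_l-2^{l-2}\tau)_+,$$
where $Y_l$ averages $B_{ij}(v,\tilde v)$ over $\lceil32\sigma^2\ln(32mT)/(4^l\tau^2)\rceil$ independent uniform indices $j$. Select level $l\in\{0,\dots,J-1\}$ with probability $p4^l$, compute only the two terms needed, and return
$$X=\frac{\hat r_l-\hat r_{l+1}}{p4^l}.\tag{7}$$
These probabilities sum to less than one. With the remaining probability, return $X=0$.

**Epochs.** An *epoch* starts from $v_0$, $y_0=0$ and $s_0=0$. For $t=1,\dots,T$ it performs three steps.

1. Set $\hat s_t=(1-\eta)s_{t-1}+\eta\tilde h(v_{t-1})$ and $q_t=\nabla S_\tau(\hat s_t)$.
2. Draw $g_t$ by (6) at $(v_{t-1},q_t)$. Set $y_t'=(1-\eta)y_{t-1}+\eta g_t$, $(\theta_t,v_t)=\mathrm{Step}(y_t')$ and $y_t=\theta_ty_t'$.
3. Estimate each coordinate of $r_t=B(v_t,\tilde v)$ by (7), giving $X_t$. Set $s_t=(1-\eta)s_{t-1}+\eta(\tilde h(v_t)+X_t)$.

It outputs $\sum_t\omega_t(v_t,q_t)$, where $\omega_t\propto(1-\eta)^{T-t}$ and $\sum_t\omega_t=1$. Step 1 is an optimistic update in the sense of Rakhlin and Sridharan (2013). A *frozen epoch* keeps $q_t$ fixed and performs only step 2.

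> **Algorithm 2 (local solver).**
> 1. Start from the state $(v_0,\nabla S_\tau(h(v_0)),v_0)$.
> 2. While $\Delta>\rho$, perform one *round*:
>    - Run an epoch, with output $(v^+,q^+)$.
>    - Run $\lceil\log_2(1/\delta)\rceil$ frozen epochs with $q_t\equiv q^+$. The first uses snapshot $v^+$, and each later one uses the previous output. Call the last output $\tilde v^+$.
>    - Adopt the state $(v^+,q^+,\tilde v^+)$ if its certificate (4) is at most $\Delta/2$.
> 3. Return the state and the value $\theta$ from its certificate.

### 4.2 Theoretical Guarantee

The proofs are in Appendices A and B.

**Theorem 4.1.** Under Assumptions 3.1–3.3, TREG with Option I stops almost surely, and its output always satisfies $\mathrm{gap}(w,q)\le\varepsilon$. In expectation it uses $\tilde O(Q_{\rm I})$ queries and $\tilde O(Q_{\rm I}+m(\alpha+\beta))$ operations.

If all groups have equal size and the $R_i$ are convex and $L$-smooth on all of $\mathcal E$, the same holds for Option II with $Q_{\rm II}$ in place of $Q_{\rm I}$.

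**Theorem 4.2.** There are absolute constants $c,C>0$ with the following property. Let $m,\bar n$ be positive integers and $\lambda_0=\ln(2N+\beta)$. Suppose $G\ge LD$ and $\beta\ge C\sqrt{\bar n}\,\lambda_0^3$. Consider a randomized algorithm whose output $\hat w\in\mathcal W$ satisfies
$$\mathbb E\max_iR_i(\hat w)-\min_{\mathcal W}\max_iR_i\le\varepsilon$$
on every instance obeying Assumptions 3.1–3.3 with given group sizes. Its worst-case expected number of queries is at least

1. $c\min\{Q_{\rm I},Q_{\rm II}\}/\lambda_0$, if all groups have size $\bar n$;
2. $c\,Q_{\rm I}/\lambda_0$, for suitable group sizes with mean $\bar n$, if $\bar n\ge2$.

The hard instances have a high-dimensional Euclidean ball as domain. Their risks are convex and $L$-smooth on the whole space.

**Remark 4.3.** In the range of Theorem 4.2, the query bounds match up to logarithms for every $m$ and $\bar n$. (If $\bar n=1$, all groups have equal size.) We do not claim that the additional $m(\alpha+\beta)$ operations are necessary. The lower bound uses nonconvex losses, so it does not apply to the subclass with convex losses.

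## 5 Algorithm for Empirical MERO

Empirical MERO is problem (1) with $R_i$ replaced by $R_i-R_i^*$, where $R_i^*=\min_{\mathcal W}R_i$. We use the two-stage reduction employed by Yu et al. (2024). First run TREG on each group alone, obtaining points $w_i$. Then run it on the shifted losses $\ell_{ij}-R_i(w_i)$. All runs use Option I and accuracy $\varepsilon/2$.

**Corollary 5.1.** Under Assumptions 3.1–3.3, this procedure returns a pair with MERO duality gap at most $\varepsilon$. In expectation it uses $\tilde O(N+m\bar n^{3/4}\sqrt\beta)$ queries and $\tilde O(N+m\bar n^{3/4}\sqrt\beta+m(\alpha+\beta))$ operations.

## 6 Conclusion

With convexity assumed only for the group risks, the high-accuracy query complexity of empirical GDRO is $\tilde\Theta(Q_{\rm I})$. For equal groups it is $\tilde\Theta(\min\{Q_{\rm I},Q_{\rm II}\})$. Both rates are attained in every Bregman setup, with a certified duality gap. The exact logarithmic factors and the optimal number of vector operations remain open.

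## A Analysis for Empirical GDRO

We first study the subroutines, then one round of the local solver, and finally the outer loop.

### A.1 Preparations

**Lemma A.1.** $\mathrm{Step}(y)$ can be implemented with $O(\ln(2+\|y\|_*^2/\zeta))$ operations.

*Proof.* Let $v_\theta$ minimize $\theta\langle y,\cdot\rangle+V$ and put $\phi(\theta)=V(v_\theta)$. Since $V-\psi$ is affine, $v_\theta$ costs one prox map. If $\phi(1)\le\rho$, return $\theta=1$. Otherwise bisect, maintaining $\phi(\theta)\le\rho<\phi(\theta')$ with $\theta<\theta'$.

For any $0\le\theta<\theta'\le1$, optimality and strong convexity give
$$\phi(\theta')-\phi(\theta)\le\theta'\langle y,v_\theta-v_{\theta'}\rangle\le(\theta'-\theta)\|y\|_*^2.$$
As $\phi(0)=0$, the upper endpoint is always at least $\rho/\|y\|_*^2$. Once $\theta'-\theta\le\frac{\rho}{2\|y\|_*^2}\min\{1,\zeta/\|y\|_*^2\}$, we have $\theta\ge\rho/(2\|y\|_*^2)$ and $\rho-\phi(\theta)\le\zeta\theta$. This gives (3), and the count follows from $\zeta\le\rho$. ∎

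The next lemma is a form of the ghost-iterate argument of Nemirovski et al. (2009). It makes minibatching effective in any norm.

**Lemma A.2.** Let $E$ be continuous and 1-strongly convex on $\mathcal W$, with minimum $E(v)=0$. For martingale differences $\xi_l$ and $c>0$,
$$\mathbb E\max_{u\in\mathcal W}\Big\{\Big\langle\sum_l\xi_l,u-v\Big\rangle-cE(u)\Big\}\le\frac1{2c}\sum_l\mathbb E\|\xi_l\|_*^2 .$$

*Proof.* As a function of $\sum_l\xi_l$, the maximum is $(1/c)$-smooth and vanishes at zero. Apply the smoothness inequality to one increment at a time. The linear terms have mean zero. ∎

Given the past, the error $\xi_t=g_t-\sum_iq_{t,i}\nabla h_i(v_{t-1})$ is a sum of independent centered vectors. Their second moments sum to some $\mathrm{var}_t\le\frac4b\mathbb E\|\mathsf g_l\|_*^2$. For Option I we bound this by smoothness. For Option II we use $\|\nabla h_i(v)-\nabla h_i(\bar v)\|_*^2\le2\Lambda B_i(\bar v,v)$, which holds for functions that are convex and smooth on $\mathcal E$. In both cases,
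$$\eta\,\mathrm{var}_t\le\gamma\big(\|v_{t-1}-\bar v\|^2+\langle q_t,B(\bar v,v_{t-1})\rangle\big).\tag{8}$$

For the analysis, define the *ideal epoch* by clipping every $Y_l$ to $[r-2^{l-2}\tau,\,r+2^{l-2}\tau]$. An epoch computes at most $2mT$ such means. By Hoeffding's inequality, the actual and ideal epochs coincide with probability at least $7/8$.

**Lemma A.3.** In the ideal epoch, conditionally on the past, the estimator (7) satisfies
$$\mathbb EX=r,\qquad\eta|X|\le\gamma\tau,\qquad\eta\,\mathbb EX^2\le\gamma\tau\min\{r,\tau\}.$$

*Proof.* The expectation telescopes to $\hat r_0-\hat r_J=r$. Since $0\le r\le\sigma\le2^{J-1}\tau$, we have $0\le r-\hat r_l\le\min\{r,2^{l-1}\tau\}$ for all $0\le l\le J$. Hence $|\hat r_l-\hat r_{l+1}|\le2^l\min\{r,\tau\}$. It follows that $|X|\le\tau/p$ and $\mathbb EX^2\le(J/p)\min\{r,\tau\}^2$. Substitute $p=\eta J/\gamma$. ∎

### A.2 Variance-Reduced Routine

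Note that $(1-\eta)^T\le\delta\le1/2$ and $\omega_t\le2\eta$. Expectations below are conditional on the start of the epoch. Define
$$U=\mathbb E\sum_t\omega_t\big[\|v_{t-1}-\bar v\|^2+\langle q_t,B(\bar v,v_{t-1})\rangle\big],$$
$$\mathrm{Reg}(u)=\sum_t\omega_t\Big[\mathcal L(v_t,q_t)-\mathcal L(u,q_t)+\langle q_t,B(u,v_{t-1})\rangle+\frac{\|v_t-v_{t-1}\|^2}{8\eta}\Big].$$

**Lemma A.4.** In an ideal or frozen epoch, $\mathbb E\,\mathrm{Reg}(u)\le3\delta\rho+\gamma U$ for every fixed $u\in\mathcal V$. Moreover,
$$\mathbb E\max_{u\in\mathcal V}\mathrm{Reg}(u)\le3\delta\rho+\gamma U+\sqrt\gamma\,(\rho+U).$$

*Proof.* Let $E_t(u)=\langle y_t,u-v_t\rangle+V(u)-V(v_t)$. Then $E_t(u)\ge\frac12\|u-v_t\|^2$ and $E_0=V$. For $u\in\mathcal V$, (3) gives
$$\langle y_t',u-v_t\rangle+V(u)-V(v_t)=\frac{E_t(u)}{\theta_t}-\Big(\frac1{\theta_t}-1\Big)(V(u)-V(v_t))\ge E_t(u)-\zeta .$$
Expanding $y'_t$ turns this into
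$$\eta\big[\langle g_t,v_t-u\rangle+V(v_t)-V(u)\big]\le(1-\eta)\big[E_{t-1}(u)-E_{t-1}(v_t)\big]-E_t(u)+\zeta .$$
We also have
$$\langle q_t,h(v_t)-h(u)+B(u,v_{t-1})\rangle=\langle g_t-\xi_t,v_t-u\rangle+\langle q_t,B(v_t,v_{t-1})\rangle,$$
and the last term is at most $\Lambda E_{t-1}(v_t)$. Since $\eta(1+\Lambda)\le1/4$, the product of $\eta$ and the $t$-th bracket of $\mathrm{Reg}(u)$ is at most
$$(1-\eta)E_{t-1}(u)-E_t(u)+\zeta+\Big[\eta\langle\xi_t,v_{t-1}-v_t\rangle-\tfrac12E_{t-1}(v_t)\Big]+\eta\langle\xi_t,u-v_{t-1}\rangle .$$

Multiply by $\omega_t/\eta$ and sum. The first three terms telescope to at most $2\delta\rho+\zeta/\eta=3\delta\rho$. By Lemma A.2, the square bracket has conditional mean at most $\eta^2\mathrm{var}_t$. By (8), its total contribution is at most $\gamma U$.

For fixed $u$, the last term has mean zero. For the maximum over $u$, replace $v_{t-1}$ in that term by $v_0$, which changes it by a centered term not involving $u$. Apply Lemma A.2 to all the summands of all the $\omega_t\xi_t$, with $E=V$ and $c=\sqrt\gamma$. The contribution is at most
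$$\sqrt\gamma\rho+\frac1{2\sqrt\gamma}\mathbb E\sum_t\omega_t^2\mathrm{var}_t\le\sqrt\gamma(\rho+U).\qquad∎$$

**Lemma A.5.** Let $Z=\sum_t\omega_t(r_t-X_t)$. In an ideal epoch, for all $q\in\Delta_m$ simultaneously,
$$\begin{aligned}&\sum_t\omega_t\Big[\mathcal L(v_t,q)-\mathcal L(v_t,q_t)-\frac{\|v_t-v_{t-1}\|^2}{8\eta}\Big]\\&\qquad\le2\delta\tau\ln m+\frac{2\eta}\tau\sum_t\omega_t\langle q_t,X_t^2\rangle+\sum_t\omega_t\langle\bar q-q_t,r_t-X_t\rangle+\langle q-\bar q,Z\rangle .\end{aligned}$$

*Proof.* Put $c_t=\tilde h(v_t)+X_t$ and $e_t=c_t-\tilde h(v_{t-1})$, so that $s_t=\hat s_t+\eta e_t$. We have $\eta|e_{t,i}|\le\eta\Gamma\sqrt{8\rho}+\gamma\tau\le\tau$. Using $e^x\le1+x+x^2$ for $x\le1$, and then (2),
$$\begin{aligned}S_\tau(s_t)&\le S_\tau(\hat s_t)+\eta\langle q_t,e_t\rangle+\frac{\eta^2}\tau\langle q_t,e_t^2\rangle\\&\le(1-\eta)S_\tau(s_{t-1})+\eta\big[\langle q_t,c_t\rangle+\tau H(q_t)\big]+\frac{\eta^2}\tau\langle q_t,e_t^2\rangle .\end{aligned}$$
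Unroll this, using $S_\tau(0)=\tau\ln m$, $S_\tau(s_T)\ge\langle q,s_T\rangle+\tau H(q)$ and $H\ge0$. We obtain
$$\sum_t\omega_t\big[\langle q-q_t,c_t\rangle+\tau H(q)-\tau H(q_t)\big]\le2\delta\tau\ln m+\frac\eta\tau\sum_t\omega_t\langle q_t,e_t^2\rangle .$$
Finally, $c_t=h(v_t)-(r_t-X_t)$, $e_{t,i}^2\le2\Gamma^2\|v_t-v_{t-1}\|^2+2X_{t,i}^2$, and $2\eta\Gamma^2/\tau\le1/(8\eta)$. ∎

**Lemma A.6.** If $\Delta\ge\rho$, the gap $\mathsf G=P(v^+)-d(q^+)\ge0$ of an ideal epoch satisfies $\mathbb E\mathsf G\le\Delta/16$.

*Proof.* We first bound the noise in terms of $\Delta$. Let
$$\Xi=\mathbb E\sum_t\omega_t\Big[\langle\bar q,r_t\rangle+\big(P(\bar v)-\mathcal L(\bar v,q_t)\big)+\langle q_t,B(\bar v,v_{t-1})\rangle\Big].$$
All three terms are nonnegative, and $U\le8\rho+\Xi$.

By (5), $P(\bar v)-\mathcal L(\bar v,\bar q)\le\Delta$. Apply (2) at $s=h(\bar v)$ and the triangle inequality for $\sqrt{\mathsf{He}}$ to get
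$$\tau\,\mathsf{He}(q_t,\bar q)\le2\big(P(\bar v)-\mathcal L(\bar v,q_t)\big)+2\Delta .$$
Since $q_{t,i}\le2\bar q_i+2(\sqrt{q_{t,i}}-\sqrt{\bar q_i})^2$, we also have
$$\langle q_t,\min\{r_t,\tau\}\rangle\le2\langle\bar q,r_t\rangle+2\tau\,\mathsf{He}(q_t,\bar q).$$
By Lemma A.3, the $X_t^2$ term of Lemma A.5 therefore has mean at most $8\gamma(\Xi+\Delta)$. The term after it has mean zero. When Lemmas A.4 and A.5 are added, the error common to all comparators is thus at most
$$\mathcal R:=3\delta\rho+2\delta\tau\ln m+\gamma U+8\gamma(\Xi+\Delta)\le\gamma(17\Delta+9\Xi).$$

By (5),
$$\langle\bar q,r_t\rangle=\mathcal L(v_t,\bar q)-(\mathfrak a+V)(v_t)\le\mathcal L(v_t,\bar q)-\mathrm{LB}.$$
Adding the two lemmas with comparators $u=\bar v$ and $q=\bar q$ now gives $\Xi\le\Delta+\mathcal R$. Consequently
$$\Xi\le2\Delta,\qquad\mathcal R\le35\gamma\Delta,\qquad\rho+U\le11\Delta .$$

Next take as comparators a minimizer of $\mathcal L(\cdot,q^+)$ on $\mathcal V$ and $q'=\nabla S_\tau(h(v^+))$. Convexity and concavity give
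$$\mathbb E\mathsf G\le(35\gamma+11\sqrt\gamma)\Delta+\mathbb E\langle q'-\bar q,Z\rangle.\tag{9}$$
With $x_i=\sqrt{q'_i}-\sqrt{\bar q_i}$, we have $q'_i-\bar q_i=x_i^2+2x_i\sqrt{\bar q_i}$ and $x_i^2\le1$. Hence
$$\langle q'-\bar q,Z\rangle\le\frac\tau{32}\mathsf{He}(q',\bar q)+\frac{64}\tau\langle\bar q,Z^2\rangle+\sum_i\Big(Z_i-\frac\tau{64}\Big)_+ .$$
We bound these three terms in turn.

- By (2), (5) and $d(q^+)\le P(\bar v)$, we have $\tau\,\mathsf{He}(q',\bar q)\le P(v^+)-\mathrm{LB}\le\mathsf G+\Delta$.
- By orthogonality of martingale increments and Lemma A.3, $\mathbb E\langle\bar q,Z^2\rangle\le2\gamma\tau\Xi\le4\gamma\tau\Delta$.
- Since $\eta\sigma\le\gamma\tau$, the increments of $Z_i$ are bounded by $4\gamma\tau$. Their conditional variances are at most $2\gamma\tau^2\omega_t$. With $\mu=1/(256\gamma\tau)$, the inequality $e^x\le1+x+x^2$ gives $\mathbb Ee^{\mu Z_i}\le e^{2\gamma\tau^2\mu^2}$. Therefore
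$$\mathbb E(Z_i-\tau/64)_+\le\mu^{-1}e^{2\gamma\tau^2\mu^2-\mu\tau/64}=256\gamma\tau\,e^{-2^{-15}/\gamma}\le256\gamma\rho/m.$$

Substituting in (9) yields $\mathbb E\mathsf G\le\frac1{32}(\mathbb E\mathsf G+\Delta)+(547\gamma+11\sqrt\gamma)\Delta$. The claim follows from $\gamma\le2^{-20}$. ∎

**Lemma A.7.** Each round of Algorithm 2 is accepted with probability at least $1/2$.

*Proof.* By Lemma A.6, Markov's inequality and the coupling with the ideal epoch, $\mathsf G\le\Delta/4$ with probability at least $5/8$. Condition on such an outcome.

Let $v^*$ minimize $\mathcal L(\cdot,q^+)$ on $\mathcal V$, and put $\mathsf e(v)=\mathcal L(v,q^+)-d(q^+)\ge\frac12\|v-v^*\|^2$. Consider a frozen epoch, write $\bar v$ for its snapshot, and let $\mathcal R'=3\delta\rho+\gamma U$. Lemma A.4 with $u=v^*$ and with $u=\bar v$ gives
$$\mathbb E\sum_t\omega_t\Big[\mathsf e(v_t)+\frac{\|v_t-v_{t-1}\|^2}{8\eta}\Big]\le\mathcal R',\qquad\mathbb E\sum_t\omega_t\langle q^+,B(\bar v,v_{t-1})\rangle\le\mathsf e(\bar v)+\mathcal R'.$$
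Since $\|v_{t-1}-\bar v\|^2\le3\|v_t-v_{t-1}\|^2+6\mathsf e(v_t)+6\mathsf e(\bar v)$ and $\eta\le1/4$, we get $U\le7\mathsf e(\bar v)+7\mathcal R'$. The expected value of $\mathsf e$ at the output is therefore at most $\mathcal R'\le4\delta\rho+\mathsf e(\bar v)/2$.

Iterating from $\mathsf e(v^+)\le\mathsf G$ gives $\mathbb E\,\mathsf e(\tilde v^+)\le9\delta\Delta$. So $\mathsf e(\tilde v^+)\le72\delta\Delta$ with probability at least $7/8$.

By optimality of $v^*$, replacing $\langle q^+,h\rangle$ by its tangent at $v^*$ does not change the minimum $d(q^+)$. The tangent at $\tilde v^+$ minus the tangent at $v^*$ is nonnegative at $\tilde v^+$. Its slope has dual norm at most $\Lambda\sqrt{2\mathsf e(\tilde v^+)}$. On $\mathcal V$, this difference is therefore at least
$$-4\Lambda\sqrt{\rho\,\mathsf e(\tilde v^+)}\ge-4\sqrt{72\gamma}\,\Delta\ge-\Delta/8 .$$
By (5), the new certificate is at most $\Delta/4+\Delta/8+\zeta\le\Delta/2$. This happens with probability at least $\frac58\cdot\frac78>\frac12$. ∎

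### A.3 Convergence and Complexity

*Proof of Theorem 4.1.* Let $\Psi=\min_{\mathcal W}M-Af(w)$. Initially $\Psi\ge-A_0^2G^2/2=-D^2/2$. Convexity of the $R_i$ and concavity of $H$ preserve the inequality $M\le\psi+A(F(\cdot,q)+\nu H(q))$. Hence, at all times,
$$\Psi\le D^2,\qquad\mathrm{gap}(w,q)\le\frac\varepsilon2+\frac{D^2-\Psi}A.\tag{10}$$

Consider one outer iteration, and mark updated values with a prime. With $\mathcal T=\mathcal T_{\Phi(\tilde v),\bar q}$, we have $\mathfrak a(u)=A\mathcal T(w)+a\mathcal T(u)\le Af(w)+a\mathcal T(u)$. By (4) and $\Delta\le\rho$,
$$\begin{aligned}\min M'-\min M&\ge\theta\,\mathrm{LB}+(1-\theta)\rho-\theta Af(w)\\&\ge\theta(A+a)f(\Phi(\bar v))-\theta Af(w)+(1-2\theta)\rho .\end{aligned}$$
Also $A'w'=(1-\theta)Aw+\theta(A+a)\Phi(\bar v)$. Convexity of $f$ then gives $\Psi'\ge\Psi+(1-2\theta)\rho$.

After $k$ iterations, let $\Theta\le k$ be the sum of the values $\theta$. Since $A'=(1+\theta/K)A$, we have $\Theta\le2K\ln(A/A_0)$. Thus
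$$\Psi\ge-D^2/2+(k-2\Theta)\rho\ge-D^2/2-2D^2\ln(A/A_0).$$
By (10), the stopping rule guarantees $\mathrm{gap}(w,q)\le\varepsilon$. Since $A/A_0=\alpha\cdot\varepsilon A/D^2$, the loop condition implies $A=O(\lambda D^2/\varepsilon)$. Combining the first inequality above with $\Psi\le D^2$ gives $k\le2\Theta+3K/2=O(K\lambda)$.

It remains to bound the cost of one iteration. The choices of $K$, $\rho$ and $\nu$ give
$$\Lambda=O\Big(\frac{\lambda\beta}{K^2}\Big)=O(\lambda\kappa),\qquad\frac\sigma\tau=O\Big(\frac{\lambda\beta}{K^3}\Big)=O(\lambda\sqrt{\bar n}),\qquad\frac\Gamma{\sqrt\tau}+\frac{\Gamma\sqrt\rho}\tau=O\Big(\frac{\lambda\alpha}K\Big).$$
They also give $\tau/\rho=O(\lambda K)$ and $\Gamma^2/\rho=O(\lambda^2\alpha^2)$. So $1/\gamma$, $J$ and $\ln(1/\delta)$ are $O(\lambda)$, and $T=\tilde O(\bar n+(\alpha+\beta)/K)$.

The initial state has $\Delta\le\Gamma^2/2+\zeta$, by (5) and strong convexity. By Lemma A.7 there are $O(\lambda)$ rounds in expectation, each with $O(\lambda)$ epochs. The expected query costs per epoch are as follows.

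- Snapshots and certificates cost $O(N)$.
- Gradient samples cost $O(bT)=\tilde O(1+\Lambda^2)$ in Option I, and $O(\bar nbT)=\tilde O(\bar n(1+\Lambda))$ in Option II. Both are $\tilde O(N)$.
- One remainder estimate for group $i$ costs $O\big(p[n_i+J(1+\sigma^2/\tau^2)\ln(32mT)]\big)$. As $pT=\tilde O(1)$, the total is $\tilde O(N+m\sigma^2/\tau^2)=\tilde O(N)$.

The expected number of queries is therefore $\tilde O(NK)$. This is $\tilde O(Q_{\rm I})$ for Option I and $\tilde O(Q_{\rm II})$ for Option II.

Apart from sampling, each inner step needs $O(m)$ operations and one call to Step. That call costs $O(\lambda)$ by Lemma A.1, since $\|y_t'\|_*\le\max_s\|g_s\|_*\le\Gamma(3+2/\eta)$. The additional work is $\tilde O(KTm)=\tilde O(NK+m(\alpha+\beta))$. ∎

## B Analysis for the Lower Bound

Symbols introduced in this appendix are local to it. Until the final proof, all groups have size $n$.

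### B.1 The Hard Instance

Fix a depth $T$ and an integer $1\le k\le\min\{m,n\}$. Form $k$ disjoint *blocks* of $g=\lfloor m/k\rfloor$ groups each, and give any remaining groups zero losses.

Take a rooted tree of depth $T$ in which every internal node has two children, called *twins*, for each group in a block. The $2g$ children of a node that belong to one block form a *slot*. Write $c^-$ for the parent of $c$.

Independently in every slot, mark one uniformly random child. Let $\iota_c$ indicate that $c$ is marked. A node is *live* if all non-root nodes on the path to it are marked. There are $k^t$ live nodes at depth $t$.

Give each non-root node $c$ an independently shuffled deck of $n$ bits, of which $\lfloor n/2\rfloor+\iota_c\lfloor\sqrt n\rfloor$ are ones. Let $\sigma_{cj}$ be its $j$-th bit minus $\lfloor n/2\rfloor/n$. Then $|\sigma_{cj}|\le1$, and the mean over $j$ is $\vartheta\iota_c$, where
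$$\vartheta=\lfloor\sqrt n\rfloor/n\in\big[\tfrac1{2\sqrt n},\tfrac1{\sqrt n}\big].$$

On $\mathbb R^2$ define
$$\varphi^0(y)=\frac{y_1^2}{2\sqrt k}-y_1y_2,\qquad\varphi(y)=\chi(\|y\|)\varphi^0(y),\qquad U(y)=C_1\big(\sqrt{1+\|y\|^2}-1\big).$$
Here $\chi$ is a fixed smooth function equal to $0$ on $[0,1]$ and to $1$ on $[2,\infty)$.

The function $\varphi-\varphi^0$ is supported on $\|y\|\le2$, and its Hessian is bounded uniformly in $k$. On that disc, $\nabla^2U\succeq5^{-3/2}C_1I$. For a large absolute constant $C_1$, the functions $U+\iota(\varphi-\varphi^0)$ with $\iota\in\{0,1\}$ are therefore convex. They vanish to first order at the origin and grow at most linearly. Hence they lie between $0$ and $C_2\|y\|$ for an absolute constant $C_2$. Write $\varphi_s(y)=s^2\varphi(y/s)$, and similarly $U_s$.

The variable $x$ has one coordinate for each non-root node. It ranges over the Euclidean ball of radius $D$, with $\psi=\frac12\|x\|^2$. Put
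$$x_{\rm root}=r=D/\sqrt T,\qquad\varsigma=\frac{c_1r}{mT^3},$$
where $c_1\le\min\{1/2,1/(96C_2)\}$ is a positive absolute constant. If $c^-$ has depth $t$, let $y_c=(x_{c^-},x_c)$ and $s(c)=\varsigma k^{-t/2}$. Define
$$\ell_{ij}(x)=L_0\sum_{c\text{ in group }i}\Big[\vartheta\Big(\frac{\sqrt k}2x_c^2+U_{s(c)}(y_c)\Big)+\sigma_{cj}\,\varphi_{s(c)}(y_c)\Big].$$

Since $\vartheta\sqrt k\le1$, each summand has Hessian of norm $O(1)$. Each coordinate occurs in at most three summands. All gradients vanish when every coordinate, including that of the root, is zero. Taking $L_0$ to be a small absolute multiple of $L$ thus gives global $L$-smoothness and gradients bounded by $LD\le G$ on the ball.

Averaging over $j$ gives
$$R_i(x)=L_0\vartheta\sum_{c\text{ in group }i}\Big[\frac{\sqrt k}2\Big(x_c-\frac{\iota_cx_{c^-}}{\sqrt k}\Big)^2+\mathrm{rem}_c(y_c)\Big],\tag{11}$$
where $\mathrm{rem}_c$ is convex and $0\le\mathrm{rem}_c(y)\le C_2s(c)\|y\|$. So every $R_i$ is convex and nonnegative.

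Let $u_0,\dots,u_T$ be a random live path from the root. At each step it chooses a uniform block, independently of everything else, and moves to the marked child of that slot. Call a node $u$ at depth $t$ *active at $x$* if
$$x_u^2+\sum_{c^-=u}x_c^2>\varsigma^2k^{-t}.$$

**Lemma B.1.** Let $\mu=\sqrt k/(mT)$; if $k=1$, we may instead take $\mu=T^{-2}$. If $u_T$ is active at the algorithm's output with probability at most $1/2$, the expected suboptimality is at least $L_0\vartheta\mu D^2/(32T)$.

*Proof.* Set $x_u=rk^{-t/2}$ at live nodes of depth $t$, and $x_u=0$ elsewhere. This point has norm $D$ and makes all squares in (11) vanish. Each group has at most $2k^t$ children of live nodes of depth $t$. The optimal value is therefore at most $3C_2L_0\vartheta T\varsigma r\le L_0\vartheta\mu r^2/32$.

For any $x$, let $z_t=k^{t/2}x_{u_t}$, so that $z_0=r$. Keeping only the squares of live nodes in (11),
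$$\max_iR_i(x)\ge\frac1m\sum_iR_i(x)\ge\frac{L_0\vartheta\sqrt k}{2m}\,\mathbb E_{\rm path}\sum_{t=1}^T(z_t-z_{t-1})^2 .$$
If $k=1$, we also have $\max_iR_i(x)\ge\frac12L_0\vartheta\max_t(z_t-z_{t-1})^2$. For either choice of $\mu$, it follows that
$$\max_iR_i(x)\ge\tfrac12L_0\vartheta\mu\,\mathbb E_{\rm path}(z_T-r)^2.$$
When $u_T$ is inactive, $|z_T|\le\varsigma\le r/2$. The expected objective at the output is thus at least $L_0\vartheta\mu r^2/16$. ∎

### B.2 Information Revealed by Queries

If $u$ is inactive at $x$, the terms $\varphi_{s(c)}(y_c)$ of its children vanish together with their gradients. So a query $(x,i,j)$ can be answered by revealing the $j$-th bits of the two group-$i$ children of every active internal node. We give these bits to the algorithm. We say that the query *reads* each active internal node, and reads the slot of that node containing group $i$, if there is one.

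The history consists of the algorithm's random seed and the revealed bits. The prior and the likelihood both factor over slots, so the marks of different slots remain independent given the history. Let $\pi_c$ be the posterior probability that $c$ is marked. Call $c$ *learned* from the first time that $\pi_c>3/4$.

**Lemma B.2.** There is an absolute constant $c_2\in(0,1)$ such that, for each $t<T$, the node $u_{t+1}$ is learned within the first $\lfloor c_2N\rfloor$ reads of $u_t$ with probability at most $1/10$.

*Proof.* The block chosen at $u_t$ is independent of $u_t$ and of the run. The expected number of these reads that fall in its slot is at most $c_2N/k\le2c_2gn$. With probability at least $19/20$, there are at most $40c_2gn$ of them. It therefore suffices to show, for a fixed slot, that its marked child $c$ is learned within $40c_2gn$ reads of the slot with probability at most $1/20$.

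By exchangeability, we may deal the next card of a deck whenever a new position is requested. Let $n_0=\lfloor c_0n\rfloor$ for a small absolute constant $c_0$. We claim that the first $n_0$ cards of a marked deck and of an unmarked deck have total variation distance at most $\upsilon=\sqrt{11c_0}$. This is trivial if $n_0=0$. Otherwise, the conditional probability of a one in the unmarked deck stays in $[1/4,3/4]$, and it differs from that in the marked deck by at most $2/\sqrt n$. Each card thus contributes at most $22/n$ to the KL divergence, and Pinsker's inequality proves the claim.

Let $c'$ be the twin of $c$, and consider two events.

- (a) The group of $c$ receives more than $n_0$ of the first $40c_2gn$ reads of the slot.
- (b) Some prefix of length at most $n_0$ of the deck of $c$ or $c'$ has marked-to-unmarked likelihood ratio outside $(1/2,3/2)$.

If neither occurs, then $\pi_c<3\pi_{c'}$ throughout these reads, so $\pi_c<3/4$.

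Both events depend on the deck of $c$ only through its first $n_0$ cards. Replacing that deck by an unmarked one changes the probability of their union by at most $\upsilon$. After the replacement, the run is independent of $c$, so (a) has probability at most $40c_2n/(n_0+1)\le40c_2/c_0$.

Each likelihood ratio is now a martingale whose final mean absolute deviation from $1$ is at most $2\upsilon$. By Doob's inequality, (b) has probability at most $8\upsilon$. Choose $c_0$ and then $c_2$ so that $9\upsilon+40c_2/c_0\le1/20$. ∎

**Lemma B.3.** Let $h=\lceil C_3\ln(2NT)\rceil$ for a large absolute constant $C_3$, and suppose $T\ge3h$. If an algorithm makes at most $Q=c_2NT/(3h)$ queries, then $u_T$ is active at its output with probability at most $2/5$.

*Proof.* Let $\Pi_u$ be the product of the $\pi_c$ along the path to $u$. Given the history, $u_t=u$ has probability $k^{-t}\Pi_u$. At any feasible point, at most $k^tD^2/\varsigma^2$ nodes of depth $t\ge1$ are active. So at each query point, and at the output,
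$$\Pr\big[u_t\text{ is active and }\Pi_{u_t}\le(3/4)^h\big]\le(3/4)^hD^2/\varsigma^2 .$$
We have $D^2/\varsigma^2=m^2T^7/c_1^2$. A union bound over depths and points shows that the following holds with probability at least $9/10$:

(∗) Whenever $u_t$ is active, fewer than $h$ of $u_1,\dots,u_t$ are unlearned.

Apply (∗) to the deepest active node of the path. It shows that each query reads at most $h$ nodes $u_t$ whose successor $u_{t+1}$ is unlearned.

Call $t$ *cheap* if the event of Lemma B.2 occurs. By Markov's inequality, at most $T/3$ indices are cheap with probability at least $7/10$.

Suppose both good events hold and $u_T$ is active at the output. Then at least $2T/3-h\ge T/3$ indices $t$ are not cheap and have $u_{t+1}$ learned. Each of them required more than $c_2N$ reads of $u_t$ while $u_{t+1}$ was unlearned. This gives $hQ>c_2NT/3$, a contradiction. ∎

### B.3 Query Complexity

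*Proof of Theorem 4.2.* Suppose the algorithm uses at most $Q/10$ queries in expectation on every instance. Stopping it after $Q$ queries changes its output with probability at most $1/10$. If $T\ge3h$, Lemmas B.3 and B.1 bound its expected error on the random instance from below by
$$\Omega\Big(\frac{LD^2}{\sqrt n\,T^3}\Big)\ \text{ for }k=1,\qquad\Omega\Big(\frac{LD^2}{\max\{\sqrt N,m\}\,T^2}\Big)\ \text{ for }k=\min\{m,n\}.$$
For a small absolute constant $c'$, take
$$T=\Big\lfloor c'\max\Big\{\Big(\frac\beta{\sqrt n}\Big)^{1/3},\Big(\frac\beta{\max\{\sqrt N,m\}}\Big)^{1/2}\Big\}\Big\rfloor,$$
with $k$ corresponding to the larger term. We have $h=O(\lambda_0)$, and the assumption on $\beta$ ensures $T\ge3h$. The error then exceeds $\varepsilon$, a contradiction. Hence $\Omega(NT/\lambda_0)=\Omega(\min\{Q_{\rm I},Q_{\rm II}\}/\lambda_0)$ queries are needed. This proves part 1.

If $(\beta/\sqrt N)^{1/2}\le(\beta/\sqrt{\bar n})^{1/3}$, part 2 follows from part 1. Otherwise, take one group of size $N-m+1\ge N/2$ and $m-1$ singleton groups with zero loss. Apply the one-group construction to the large group, with $T=\lfloor c'(\beta/\sqrt N)^{1/2}\rfloor\ge3h$. Its risk is nonnegative, so it equals the objective. The same argument gives $\Omega(N^{3/4}\sqrt\beta/\lambda_0)=\Omega(Q_{\rm I}/\lambda_0)$ queries. ∎

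## C Analysis for Empirical MERO

*Proof of Corollary 5.1.* Theorem 4.1 gives $0\le R_i(w_i)-R_i^*\le\varepsilon/2$ for every $i$. The true MERO payoff therefore exceeds the shifted payoff by an amount in $[0,\varepsilon/2]$. Their duality gaps differ by at most $\varepsilon/2$, which proves the accuracy claim.

The weighted arithmetic–geometric mean inequality gives $n^{5/6}\beta^{1/3}\le n+n^{3/4}\sqrt\beta$. So the first stage uses $\tilde O(\sum_i(n_i+n_i^{3/4}\sqrt\beta))$ queries. By concavity, this is $\tilde O(N+m\bar n^{3/4}\sqrt\beta)$. The same expression bounds $Q_{\rm I}$, which covers the second stage. Each stage adds $\tilde O(m(\alpha+\beta))$ operations. ∎
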